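# Preconditioning a Quadratic over a Sphere: The Cost of the Unknown Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu^*$ be the multiplier for the problem of minimizing $x^{\mathsf T}Ax-2b^{\mathsf T}x$ over a sphere, and let $T$ be a fixed positive definite preconditioner for which $T(A+\mu^*I)$ has $k$ distinct nonzero eigenvalues. If $\mu^*$ is known, then $k$ conjugate gradient iterations solve a nondegenerate problem or an eigenproblem ($b=0$). We show that if $\mu^*$ is unknown, then in exact arithmetic and dimension $n\ge k^4$, the worst-case cost of an exact solution is of order $k^2$ matrix-vector products. A subspace method needs about $k^2/2$ products with each of $A$ and $T$. Every randomized method needs more than $k(k-10)/8$ products with $A$, even with unlimited storage and full knowledge of $T$. For deterministic methods the gap persists at low accuracy. Attaining the fraction $1/k$ of the optimal decrease requires $\Omega(k^2/\log^4k)$ products on certain exponentially ill-conditioned problems, and $\Omega(k^{3/2}/\log^{9/2}k)$ products on problems whose condition numbers are polynomial in $k$.

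**Key words.** trust region subproblem, preconditioning, Krylov space, shifted linear systems, symmetric eigenproblem, lower complexity bounds

**AMS subject classifications.** 90C20, 65F10, 65F15, 65Y20

## 1. Introduction.

This paper concerns the cost of preconditioned iterations for the problem

$$\text{minimize } f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x\quad\text{subject to }\|x\|=r,\tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is symmetric and the norm is Euclidean. A solution satisfies $Hx=b$, where $H=A+\mu^*I$ is positive semidefinite. The problem is *nondegenerate* if $H$ is nonsingular. When $b=0$, it is the problem of finding an eigenvector for the smallest eigenvalue of $A$.

Only the scalar $\mu^*$ separates (1.1) from a linear system. Without preconditioning, this scalar costs nothing, because $A$ and $A+\mu^*I$ have the same Krylov spaces. Thus the subspace built by the Lanczos method of Gould, Lucidi, Roma, and Toint [7] contains the conjugate gradient iterates for $Hx=b$. See Carmon and Duchi [4] for the resulting convergence rates and for lower bounds. A preconditioner destroys this shift invariance [17]. In [7] the invariance is retained by changing the norm in the constraint, and hence the problem.

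Hager's sequential subspace method [8] keeps the Euclidean norm. It estimates the multiplier, solves a preconditioned Newton system, and starts a new inner iteration with a better estimate. The outer iteration is locally quadratically convergent for nondegenerate problems. The approach was developed further by Hager and Park [9] and by Erway, Gill, and Griffin [5]. As noted in [8], the Jacobi–Davidson method [18] makes the opposite choice, solving its systems roughly and keeping the results. This raises the question of whether some arrangement of the work makes (1.1) as cheap as one preconditioned solve with $H$.

For eigenproblems, Knyazev [10] proposed just this benchmark: preconditioned conjugate gradients (PCG) applied to $Hx=0$ with the eigenvalue supplied. Local bounds in terms of condition numbers are given in [14, 15], and the method of Shao, Chen, and Bai [14] has the square root dependence familiar from PCG. However, PCG also adapts to the distribution of the eigenvalues. In particular, it terminates in $k$ iterations when the preconditioned matrix has $k$ distinct eigenvalues.

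We show that no method for (1.1) inherits this property. With an unknown multiplier, $k$ is replaced by a quantity of order $k^2$. Section 2 gives the upper bound. Section 3 gives a lower bound of the same order for exact solution by randomized methods. When $b=0$ and the spectral gap is small enough, these methods cannot even guarantee a fixed correlation with the eigenvector. Section 4 shows that, for deterministic methods, a polynomial gap remains when only a small fraction of the optimal decrease is requested, even if all condition numbers are polynomial in $k$.

The closest lower bounds known to us are those of Nemirovsky [13] for linear equations, of [4] for trust region problems, and of [2, 16] for randomized methods. They concern a single matrix, and they do not separate the cost of (1.1) from that of $Hx=b$. Our instances are easy once one number is revealed. The idea of fixing an instance after the queries have been answered, which we use in section 4, is taken from [13].

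## 2. Shift invariant subspaces; the upper bound.

We use the standard optimality conditions [19].

LEMMA 2.1. *A vector $x^*$ of norm $r$ solves* (1.1) *if and only if there is a $\mu^*$ such that $H=A+\mu^*I$ is positive semidefinite and $Hx^*=b$. If $\mu^*\ge0$, then $x^*$ also minimizes $f$ over the ball $\|x\|\le r$.*

All the hard instances below have $\mu^*>0$, so the lower bounds apply to the ball as well.

A *preconditioner* is a symmetric positive definite matrix $T$. It has *grade* $k$ if $TH$ has at most $k$ distinct nonzero eigenvalues. For a matrix with positive eigenvalues, $\operatorname{cond}(\cdot)$ is the ratio of the largest to the smallest.

A *method* receives $n$, $b$, and $r$. It requests products of $A$ or $T$ with vectors of its choice and then returns a vector $x$. Each choice is an arbitrary measurable function of the earlier information and, for a randomized method, of a random seed. Arithmetic is exact, and only the products are counted.

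The following recurrence is the two-parameter Krylov construction used in model reduction [21]. Vectors $w_{j,i}$ with $i<0$ or $i>j$ are zero.

ALGORITHM 1 (THE SUBSPACE $\mathcal S_k(w)$).
 $w_{0,0}=w$
 for $j=0:k-2$
  for $i=0:j+1$
   $w_{j+1,i}=T(Aw_{j,i}+w_{j,i-1})$
  end
 end
 $\mathcal S_k(w)=\operatorname{span}\{w_{j,i}:0\le i\le j<k\}$
END ALGORITHM 1

THEOREM 2.2. *Let $T$ have grade $k$.*

(a) *If the problem is nondegenerate, then $\mathcal S_k(Tb)$ contains its solution, which can be computed with at most $k(k+1)/2$ products with each of $A$ and $T$.*

(b) *If $b=0$ and $w$ is Gaussian, then almost surely $\mathcal S_{k+1}(w)$ contains a solution, which can be computed with at most $(k+1)(k+2)/2$ products with each matrix.*

*Proof.* By induction, $(T(A+\mu I))^jw=\sum_i\mu^iw_{j,i}$ for every $\mu$. Hence $\mathcal S_k(w)$ contains $q(TH)w$ whenever $\deg q<k$. Write $p(s)=\prod_i(1-s/\sigma_i)=1-sq(s)$, where the $\sigma_i$ are the distinct nonzero eigenvalues of the diagonalizable matrix $TH$. In (a), $p(TH)=0$ and $x^*=q(TH)Tb$. In (b), $p(TH)$ is a projection onto $\ker H$, so $p(TH)w$ is almost surely a nonzero null vector. It remains to minimize $f$ over the part of the sphere in the subspace. This needs only the products of $A$ with the spanning vectors. □

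## 3. Randomized methods; finite termination.

Fix $k\ge11$, $n\ge k^4$, distinct positive numbers $\sigma_1,\dots,\sigma_k$, a preconditioner $T$, and a vector $b$. Let $\Sigma$ be a diagonal matrix in which each $\sigma_i$ occurs at least $m=\lfloor(n-1)/k\rfloor$ times. If $b\ne0$, there are no other diagonal entries. If $b=0$, there is exactly one other, namely $\Sigma_{11}=0$.

Draw $\mu\in(0,1)$ and an orthogonal matrix $Q$ uniformly and independently, and put

$$X=Q\Sigma Q^{\mathsf T},\qquad A=T^{-1/2}XT^{-1/2}-\mu I.\tag{3.1}$$

Take $r=1$ if $b=0$, and $r=\|(A+\mu I)^{-1}b\|$ otherwise. Then $\mu^*=\mu$ by Lemma 2.1. Since $TH$ is similar to $X$, the preconditioner has grade $k$.

THEOREM 3.1. *The following holds for almost every preconditioner $T$, and also for almost every diagonal preconditioner. Let $b$ be arbitrary, and apply to* (3.1) *a randomized method that knows $T$ completely and uses $N\le k(k-10)/8$ products with $A$.*

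(a) *The method returns a solution of* (1.1) *with probability zero, even if it knows $\Sigma$.*

(b) *Suppose that $b=0$ and that the method is not given $\sigma_1$. Then for all sufficiently small $\sigma_1>0$, depending on the method, its output $x\neq0$ satisfies*

$$\mathbf E\cos^2\angle(x,x^*)\le 2k\operatorname{cond}(T)/n.$$

The proof shows that $\mu$ still has a probability density after the last product. Throughout this section,

$$S=T^{1/2}AT^{1/2}=X-\mu T,\qquad c=T^{1/2}b,\qquad \ell=\lfloor(k-1)/2\rfloor.$$

A product with $A$ is equivalent to a product with $S$. The bound on $N$ implies

$$N+2\le(\ell-1)(\ell-2)/2\le k^2/8.\tag{3.2}$$

### 3.1. Krylov sequences for many shifts.

Call $\nu\in\mathbf R$ *exceptional* for a subspace $V$ if either of the following holds:

- $V$ contains $\ell-1$ independent vectors $h,(S+\nu T)h,\dots,(S+\nu T)^{\ell-2}h$.
- $c\ne0$ and $c\in(S+\nu T)V$.

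This notion depends on $S$ only through its restriction $S|_V$.

LEMMA 3.2. *For almost every $T$, in either sense of Theorem* 3.1, *and for every $c$, almost every symmetric matrix $S$ has the following property: each subspace of dimension at most $N+2$ has only finitely many exceptional values.*

*Proof.* We first show that almost every pair $(S,T)$ satisfies

$$\dim(U+SU+TU)\ge2\dim U\quad\text{whenever }\dim U\le N+2.\tag{3.3}$$

Fix $U$ of dimension $u\ge1$, and define $\Psi_U:U\times U\to\mathbf R^n/U$ by $\Psi_U(v,w)=Sv+Tw$. This map depends linearly and surjectively on $(S,T)$. Failure of (3.3) means that its rank is at most $u-1$, a condition of codimension $(u+1)(n-2u+1)$. Since $n\ge u^2+u$, this exceeds the dimension $u(n-u)$ of the set of subspaces $U$. Thus (3.3) holds almost everywhere.

By Fubini's theorem, for almost every $T$ it holds for almost every $S$. The set of such $T$ is invariant under orthogonal similarity, so it also contains almost every diagonal preconditioner.

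Assume (3.3), and suppose that $V$ contains independent vectors $h_i(\nu)=(S+\nu T)^ih(\nu)$, $0\le i\le\ell-2$, for every $\nu$ in an infinite set. With $\nu$ ranging over this set, define

$$U_j=\operatorname{span}\{h_i(\nu):i\le j\},\qquad Z_j=\operatorname{span}\{(h_i(\nu),\nu h_i(\nu)):i\le j\}.$$

For $j<\ell-2$ we have $Z_j\subset\ker\Psi_{U_{j+1}}$, so (3.3) gives $\dim Z_j\le\dim U_{j+1}$.

Choose a basis of $U_j$ from the $h_i(\nu)$, and let $D$ be the operator on $U_j$ that multiplies each basis vector by its own $\nu$. The graph of $D$ lies in $Z_j$. If $\nu$ is not an eigenvalue of $D$, the $j+1$ vectors $(h_i(\nu),\nu h_i(\nu))$ are independent modulo this graph. Therefore

$$\dim U_{j+1}\ge\dim Z_j\ge\dim U_j+j+1.$$

Summing gives $\dim V\ge1+(\ell-1)(\ell-2)/2$, contrary to (3.2).

Finally, let $c\ne0$. For almost every $S$, the matrix $T^{-1/2}ST^{-1/2}$ has simple eigenvalues and no eigenvector orthogonal to $T^{-1/2}c$. Since Cauchy matrices are nonsingular, the vectors $(S+\nu T)^{-1}c$ for any $n$ distinct admissible values of $\nu$ then span $\mathbf R^n$. Hence the second alternative also occurs only finitely often. □

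We fix such a $T$. We may assume that its eigenvalues are simple.

### 3.2. Free subspaces.

Let $\mathcal O$ be the manifold of matrices orthogonally similar to $\Sigma$. Its tangent vectors at $X$ are $\Omega X-X\Omega$, with $\Omega$ skew. Its normal vectors are the symmetric matrices that commute with $X$. Let $P_i$ be the spectral projector of $X$ for $\sigma_i$.

We call $V$ *free*, with *heads* $h_a$ and *lengths* $\ell_a$, if

$$V=\operatorname{span}\{X^jh_a:0\le j<\ell_a\}$$

and, for each $i=1,\dots,k$, the vectors $P_ih_a$ are linearly independent. Such decompositions into chains are familiar in control theory [3].

Write $V^+=V+XV$. When $b\ne0$, put

$$y=X^{-1}c,\qquad z=X^{-1}Ty,\qquad g(X)=y^{\mathsf T}Ty.$$

Thus $g(X)=r^2$, and the gradient of $g$ is $-(yz^{\mathsf T}+zy^{\mathsf T})$. When $b=0$, all statements about $c$, $y$, $z$, and $g$ are to be omitted.

The pair $(X,V)$ is *regular* if the map $X\mapsto(X|_V,g(X))$ is a submersion on $\mathcal O$ at $X$. Here $X|_V$ takes values in the linear space of restrictions to $V$ of symmetric matrices.

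LEMMA 3.3. *If $V$ is free with lengths at most $\ell-1$, $c\in V$, and $y,z\notin V$, then $(X,V)$ is regular.*

*Proof.* Let $W$ be free with lengths at most $\ell$. We claim that a symmetric $Y$ which commutes with $X$, and whose bilinear form vanishes on $W^\perp\times W^\perp$, is zero.

Take $u,u'$ in the same eigenspace of $X$, with eigenvalue $\sigma$. Since $2\ell\le k-1$, there are disjoint sets $\mathcal I,\mathcal I'$, each consisting of $\ell$ indices $i$ with $\sigma_i\ne\sigma$. By interpolation, there are scalars $\alpha_i$ with

$$p(\sigma)+\sum_{i\in\mathcal I}\alpha_ip(\sigma_i)=0\qquad(\deg p<\ell).$$

Freeness lets us choose $u_i\in\operatorname{range}P_i$ with $u_i^{\mathsf T}h_a=\alpha_iu^{\mathsf T}h_a$ for all heads $h_a$. Then $w=u+\sum_{i\in\mathcal I}u_i$ lies in $W^\perp$. Construct $w'$ in the same way from $u'$ and $\mathcal I'$. Since $Y$ preserves the eigenspaces of $X$, we get $0=w^{\mathsf T}Yw'=u^{\mathsf T}Yu'$. This proves the claim.

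A linear functional that annihilates the range of the derivative is given by a scalar $\alpha$ and a symmetric $Y_0$, vanishing on $V^\perp\times V^\perp$, such that

$$Y=Y_0+\alpha(yz^{\mathsf T}+zy^{\mathsf T})$$

commutes with $X$. If $b=0$, the claim with $W=V$ gives $Y_0=0$. Otherwise let $W$ have heads $X^{-1}h_a$ and lengths $\ell_a+1$. It contains $V$ and $y$, so the claim gives $Y=0$. Restricting to $V^\perp$ and using $y,z\notin V$, we obtain $\alpha=0$, and then $Y_0=0$. □

LEMMA 3.4. *Let $V$ be free with lengths at most $\ell-1$ and dimension $t\le N+2$. Suppose that $c\in V$ and $c\notin XV$. Restrict attention to the tangent vectors along which $X|_V$ and $g$ have zero derivative. On this space, each of the following functions of $X$ has a derivative of rank greater than $t+1$:*

(a) *$P_iw$, for any fixed $w\notin V^+$, at a point where $P_iw=0$;*

(b) *$y$;*

(c) *$z$.*

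*Proof.* A subscript $\perp$ denotes the component orthogonal to $V^+$. If $\Omega V^+=0$, then $\Omega X-X\Omega$ vanishes on $V$. The further requirement on $g$ lowers a rank by at most one.

For (a), take $\Omega=uw_\perp^{\mathsf T}-w_\perp u^{\mathsf T}$, where $u\in\operatorname{range}P_i$ is orthogonal to $V^+$ and $w$. The variation of $P_iw$ is $(\Omega P_i-P_i\Omega)w=-\|w_\perp\|^2u$. The rank is therefore at least $m-2t-2$.

Next we check that $y_\perp\ne0$. Otherwise $y=\sum p_a(X)h_a$ with $\deg p_a\le\ell_a$. By freeness, representations by polynomials of degree less than $k$ are unique. Hence $Xy=c\in V$ forces $y\in V$, which contradicts $c\notin XV$.

Take $\Omega=uy_\perp^{\mathsf T}-y_\perp u^{\mathsf T}$, where $u\in\operatorname{range}P_1$ is orthogonal to $V^+$, $y$, $z$, and $Ty$. The variations are

$$\delta y=\|y_\perp\|^2u,\qquad
\delta z=\Omega z-X^{-1}\Omega Ty+X^{-1}T\Omega y=X^{-1}\bigl(\|y_\perp\|^2T+\beta I\bigr)u,$$

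where $\beta=\sigma_1y_\perp^{\mathsf T}z-y_\perp^{\mathsf T}Ty$. Since $T$ has simple eigenvalues, both ranks are at least $m-2t-5$. This exceeds $t+1$, because $m\ge k^3-1$ and $t\le k^2/8$. □

### 3.3. The conditional distribution.

We need two standard facts.

First, let $\varphi(X,u)$ be smooth, with $X$ in a manifold and $u\in\mathbf R^d$. If $\partial_X\varphi$ has rank greater than $d$ at every zero, then the set of $X$ for which some $u$ gives a zero has measure zero. Indeed, the zero set lies locally in a manifold of smaller dimension than the one containing $X$.

Second, let $\Phi$ be a smooth map from a Riemannian manifold to a Euclidean space, and let $G$ be the set where it is a submersion. The coarea formula [6] states that

$$\int_G\psi=\int\Bigl(\int_{G\cap\Phi^{-1}(\xi)}\frac{\psi}{\operatorname{Jac}\Phi}\Bigr)d\xi\qquad(\psi\ge0).\tag{3.4}$$

Suppose that a random point has a density and lies in $G$ almost surely. Then (3.4) shows that its image has a density, and that its conditional distribution has a density on $G\cap\Phi^{-1}(\xi)$.

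Fix the seed of the method. Add the query $c$ at the start if $b\ne0$, and the query $T^{-1/2}x$ at the end. We may take the queries $v_1,v_2,\dots$ to be orthonormal, replacing any redundant query by a new one. Let $V_t$ be the span of the first $t$. Let the *record* $\tau_t$ consist of $r$, these queries, and their products with $S$.

Let $\mathcal F_t$ be the set of $(\mu,X)$ that agree with $\tau_t$ and for which $(X,V_t)$ is regular. At such points $(\mu,X)\mapsto(\mu,S|_{V_t},g)$ is a submersion. Hence $\mathcal F_t$ is a manifold on which $\mu$ has nonzero derivative.

LEMMA 3.5. *After each query, the following hold almost surely.*

(i) *$(X,V_t)$ is regular.*

(ii) *Given $\tau_t$, the pair $(\mu,X)$ has a density on $\mathcal F_t$. In particular, $\mu$ has a density.*

(iii) *$V_t$ is free with lengths at most $\ell-2$, and $c\notin XV_t$.*

*Proof.* Assume the assertions for $t$, and condition on $\tau_t$. This fixes $v=v_{t+1}$. On a slice of $\mathcal F_t$ where $\mu$ is constant, $X|_{V_t}$ and $V_t^+$ are constant too. We show that $V_{t+1}$ is almost surely free with lengths at most $\ell-1$.

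If $v\in V_t^+$, then $v\equiv\sum\gamma_aX^{\ell_a}h_a$ modulo $V_t$. Among the indices with $\gamma_a\ne0$, let $a_0$ have the least length. Replace $h_{a_0}$ by $\sum\gamma_aX^{\ell_a-\ell_{a_0}}h_a$, and increase its length by one. The new chains span $V_{t+1}$, and the projected heads remain independent.

If $v\notin V_t^+$, take $v$ as a new head of length one. This can fail only if $P_i(v-u)=0$ for some $i$ and some $u\in V_t$. By Lemma 3.4(a) and the first fact, this happens on a null subset of each slice.

In the same way, Lemma 3.4(b) and (c) show that $y,z\notin V_{t+1}$ almost surely. Lemma 3.3 now gives (i) for $t+1$.

By symmetry of $S$, the new information is the component of $Sv$ in $V_t^\perp$. By (i), this component is almost surely a submersion on $\mathcal F_t$. Formula (3.4) shows that it has a conditional density, and it also gives (ii).

Now compare with a run of the same method, with the same input $r$, on a Gaussian symmetric matrix $S$. In that run each new component has an everywhere positive conditional density. Hence a set of records that is null for the Gaussian run is null for ours. By Lemma 3.2, $V_{t+1}$ almost surely has finitely many exceptional values. These are determined by $\tau_{t+1}$, so by (ii), $\mu$ is almost surely not among them. This gives (iii).

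If $b=0$, the induction starts from $V_0=\{0\}$. If $b\ne0$, it starts from $V_1=\operatorname{span}\{c\}$. Almost surely every $P_ic$ is nonzero, so $V_1$ is free, $c\notin XV_1$, and $y\notin V_1$. Lemma 3.4(c) and the first fact, applied on $\mathcal O$, give $z\notin V_1$ almost surely. Lemma 3.3 and (3.4), applied to $(g,Sc)$, complete the initial step. □

If $x$ solves (1.1), then $\mu=(b-Ax)^{\mathsf T}x/r^2$. The right side is determined by the final record. Thus Lemma 3.5(ii) proves Theorem 3.1(a).

### 3.4. Approximate eigenvectors.

Let $b=0$, and regard $\sigma=\sigma_1\ge0$ as a parameter. We work with $\omega=(\mu,Q)$, whose distribution does not depend on $\sigma$. For $\sigma>0$ the solution is parallel to $T^{-1/2}Qe_1$. Put

$$\psi(\omega,\tau)=\sin^2\angle\bigl(x(\tau),T^{-1/2}Qe_1\bigr),$$

where $\tau$ is the final record.

At $\sigma=0$, the matrix $X$ has $k$ distinct eigenvalues, each of multiplicity at least $m$. Lemma 3.5 still applies, since its proof for $b=0$ does not use positivity of the $\sigma_i$. Given $(\mu,X)$, the vector $Qe_1$ is now uniform on the unit sphere of $\ker X$, a space of dimension at least $n/k$. The output depends only on $(\mu,X)$ and the seed. For a unit vector $x$,

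$$\cos^2\angle(x,T^{-1/2}Qe_1)\le\|T\|\bigl((T^{-1/2}x)^{\mathsf T}Qe_1\bigr)^2.$$

Consequently

$$\mathbf E_0\psi\ge1-k\operatorname{cond}(T)/n.\tag{3.5}$$

Fix the seed. For a record $\tau$, let $\Phi_{\tau,\sigma}(\omega)$ list the new components of the products $Sv_t$, with the queries held at their values in $\tau$. Let $\mathcal F_{\tau,\sigma}$ be the part of the level set specified by $\tau$ on which this map is a submersion. Applying (3.4) once for each query gives

$$\mathbf E_\sigma\psi\ge\int\Bigl(\int_{\mathcal F_{\tau,\sigma}}\frac{p_0\,\psi}{\operatorname{Jac}\Phi_{\tau,\sigma}}\Bigr)d\tau.$$

Here $p_0$ is the constant density of $\omega$, and $d\tau$ is iterated Lebesgue measure on the new components. At $\sigma=0$ equality holds, by Lemma 3.5(i) and the fact that $Q\mapsto X$ is a submersion onto $\mathcal O$.

By the implicit function theorem, each compact part of $\mathcal F_{\tau,0}$ continues smoothly to small $\sigma$. The inner integral is therefore lower semicontinuous at $\sigma=0$. Fatou's lemma, applied to $\tau$ and to the seed, gives $\liminf_{\sigma\downarrow0}\mathbf E_\sigma\psi\ge\mathbf E_0\psi$. With (3.5), this proves Theorem 3.1(b). □

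## 4. Deterministic methods; approximate solutions.

Theorem 3.1 has no quantitative control of accuracy or conditioning. We now obtain such control for deterministic methods that access both $A$ and $T$ through products. The letters $C$ and $\gamma$ denote positive absolute constants whose values may change.

THEOREM 4.1. *Let $k\ge C$, $n\ge k^4$, and $\|b\|=1$. In each of the two cases below there is a radius $r$, depending only on $k$, with the following property. For every deterministic method that uses at most $N$ products with $A$ or $T$, there are a nondegenerate problem with $0<\mu^*\le1$ and a preconditioner of grade $k$ for which $f(x^*)<0$ and the output satisfies*

$$f(x)>f(x^*)/k.$$

(a) *If $N\le\gamma k^2/\log^4k$, the instance can be chosen with $\operatorname{cond}(TH)\le16$, and with $r$, $\operatorname{cond}(T)$, and $\operatorname{cond}(H)$ at most $e^{k^2}$.*

(b) *If $N\le\gamma k^{3/2}/\log^{9/2}k$, the instance can be chosen with $r$, $\operatorname{cond}(T)$, $\operatorname{cond}(H)$, and $\operatorname{cond}(TH)$ at most $k^C$.*

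We answer the queries from an infinite dimensional model that has $J$ candidate multipliers. For one candidate, the method learns too little about the preconditioned spectrum to exclude a matrix with $k$ eigenvalues. We begin with a criterion for the existence of such a matrix.

### 4.1. Extensions with few eigenvalues.

Let $M$ be a self-adjoint operator on a real Hilbert space, with spectral projections $E(\cdot)$, and let $V$ be a finite dimensional subspace. An interval $\Delta$ is *heavy* if $\|E(\Delta)v\|^2>\frac12\|v\|^2$ for some $v\in V$.

We use Krein's theorem [11]: a symmetric operator defined on a subspace has a self-adjoint extension to the whole space with the same norm.

LEMMA 4.2. *Let the spectrum of $M$ lie in $[1,7]$, and let $L,p\ge1$ be integers. Suppose that no interval of length at most $2^{-L}$ is heavy, and that every family of disjoint heavy intervals has at most $p$ members. Then there are a finite dimensional Euclidean space containing $V+MV$ isometrically, and a symmetric operator $X$ on it, such that $X|_V=M|_V$ and $X$ has at most $CL^2p$ distinct eigenvalues, all in $[\frac12,8]$.*

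*Proof.* Put $\delta=10^{-3}$ and $R=C_1L$, where $C_1$ is a large integer. Starting from $[\frac12,\frac{15}2]$, bisect an interval $\Delta$ whenever the concentric closed interval of radius $R|\Delta|$ is heavy. The process stops after $L'\le C(L+\log R)$ levels.

At a given level, intervals whose positions are congruent modulo $2R+1$ have disjoint enlargements. Hence at most $(2R+1)p$ of them are bisected. We obtain a partition into at most $CL^2p$ intervals $\Delta_i$, with centers $\sigma_i$. Put $d_i=R|\Delta_i|$. Summing level by level gives, for every real $s$,

$$\sum_i\frac{|\Delta_i|^2}{(s-\sigma_i)^2+d_i^2}\le L'\Bigl(\frac\pi R+\frac1{R^2}\Bigr)\le\delta^2,\tag{4.1}$$

provided $C_1$ is large enough.

Let $G_i=((M-\sigma_i)^2+d_i^2)^{-1/2}$. Since $[\sigma_i-d_i,\sigma_i+d_i]$ is not heavy, $\|G_i(M-\sigma_i)v\|\ge\frac12\|v\|$ on $V$. Thus $G_i(M-\sigma_i)|_V$ has a left inverse of norm at most 2. Composing this inverse with $G_i$ and using (4.1), we obtain linear maps $Z_i$ from $V^+=V+MV$ to $V$ such that

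$$Z_i(M-\sigma_i)v=v\quad(v\in V),\qquad\sum_i|\Delta_i|^2\|Z_iw\|^2\le4\delta^2\|w\|^2\quad(w\in V^+).\tag{4.2}$$

Let $\mathcal A$ be the space of symmetric bilinear forms $q$ on $V^+$ that satisfy $q(Mv,v')=q(v,Mv')$ for $v,v'\in V$, with the operator norm. It contains the given inner product $q_0$. Let $\mathcal C$ consist of the sums $\sum q_i$ in which $q_i$ is positive semidefinite and has $(M-\sigma_i)V$ in its kernel. This is a convex cone in $\mathcal A$. It is closed, since each summand is bounded by the sum. We show that $q_0\in\mathcal C$.

Take any $q\in\mathcal A$ with $\|q-q_0\|\le10\delta$. In the inner product $q$, the operator $(M-4)|_V$ is symmetric and has norm at most $\frac72$. By Krein's theorem, $M|_V$ has a $q$-self-adjoint extension to $V^+$ with spectrum in $[\frac12,\frac{15}2]$. Let $E_i$ be the spectral projection of this extension for $\Delta_i$, and define

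$$q_i(w,w)=\|E_i(w-(M-\sigma_i)Z_iw)\|_q^2.$$

By (4.2), $\sum q_i\in\mathcal C$. Moreover, $\sum\|E_iw\|_q^2=\|w\|_q^2$, and

$$\sum_i\|E_i(M-\sigma_i)Z_iw\|_q^2\le\tfrac14\sum_i|\Delta_i|^2\|Z_iw\|_q^2\le4\delta^2\|w\|^2.$$

The triangle inequality gives $\|\sum q_i-q\|\le5\delta$. Thus every point of the ball of radius $10\delta$ about $q_0$ in $\mathcal A$ lies within $5\delta$ of $\mathcal C$. If a hyperplane separated $q_0$ from $\mathcal C$, some point of this ball would be at distance at least $10\delta$. Hence $q_0\in\mathcal C$.

Write $q_0=\sum q_i$ accordingly. The last step is Naimark's dilation [20]. Form the orthogonal sum of the spaces $(V^+/\ker q_i,q_i)$, and let $X=\sigma_iI$ on the $i$th summand. The map $w\mapsto([w]_i)_i$ is an isometry, and $[Mv]_i=\sigma_i[v]_i$ for $v\in V$. □

### 4.2. The model.

We next construct a linear family of shift operators whose high powers have orthogonal ranges for different values of the parameter.

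LEMMA 4.3. *For each $J\ge1$ there are a real Hilbert space, self-adjoint operators*

$$K(\theta)=K_0\cos\theta+K_1\sin\theta$$

*with spectrum $[-1,1]$ for every $\theta$, and mutually orthogonal projections $\Pi_1,\dots,\Pi_J$ with the following property. Let $\theta_j=\pi j/(4J)$. If $\Theta\subset[0,\pi]$ is an interval and $E$ is the spectral projection of $K(\theta_j)$ for $\cos\Theta$, then*

$$\|(I-\Pi_j)E\|^2\le6J|\Theta|.\tag{4.3}$$

*Proof.* Put $d=4J$, and take the space $\bigoplus_{p\ge0}(\mathbf C^d)^{\otimes\lceil p/d\rceil}$, regarded as real. Define $W(\theta)$ from level $p$ to level $p+1$ as follows. Let $s$ be the remainder of $p$ modulo $d$. If $s=0$, first append the factor $d^{-1/2}(1,\dots,1)$. Then multiply coordinate $a$ of the last factor by $e^{i\theta}$ if $a>s$, and by $e^{-i\theta}$ if $a\le s$.

Each $W(\theta)$ is an isometry, and $W(\theta)=W(0)\cos\theta+W(\pi/2)\sin\theta$. Set $K(\theta)=\frac12(W(\theta)+W(\theta)^*)$.

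After $d$ steps, a new factor has become $d^{-1/2}(e^{i\theta(2a-d)})_{a=1}^d$, and it does not change again. These vectors are orthogonal for distinct $\theta_j$. In the range of $W(\theta)^{2d}$, the last completed factor at every level has this form. Hence the projections $\Pi_j$ onto the ranges of $W(\theta_j)^{2d}$ are mutually orthogonal.

Since $W=W(\theta)$ raises the level, it is a unilateral shift: the space is the orthogonal sum of the spaces $W^p\mathcal N$, where $\mathcal N=\ker W^*$ [20]. Map $W^p\xi$, for $\xi\in\mathcal N$, to the function $\sqrt{2/\pi}\,\sin((p+1)\phi)\,\xi$ on $[0,\pi]$. This unitary map turns $K(\theta)$ into multiplication by $\cos\phi$. For $\theta=\theta_j$, the range of $I-\Pi_j$ corresponds to the first $2d$ sines. The left side of (4.3) is the norm of their Gram matrix on $\Theta$, whose trace is at most $4d|\Theta|/\pi$. □

The parameters are chosen as follows, with a small constant $\gamma_1$.

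- In case (a), $J=\lfloor\gamma_1k/\log^2k\rfloor$, $N=J^2$, and $\lambda_0=1-J^{-3}$.
- In case (b), $J=\lfloor\gamma_1(k/\log^3k)^{1/2}\rfloor$, $N=J^3$, and $\lambda_0$ is a power of 2 in $[\frac12N^{-2},N^{-2}]$.

It suffices to prove Theorem 4.1 for these values of $N$. Define

$$T_0=(1+N^{-2})I+K_1,\qquad S_0=3I+K_0,\qquad A_0=T_0^{-1/2}S_0T_0^{-1/2}.$$

Then $N^{-2}I\preceq T_0\preceq3I$ and $A_0\succeq\frac23I$. The candidate multipliers are $\mu_j=\tan\theta_j\in[\pi/(4J),1]$. The operator

$$S_0+\mu_jT_0=\bigl(3+\mu_j(1+N^{-2})\bigr)I+(1+\mu_j^2)^{1/2}K(\theta_j)\tag{4.4}$$

has spectrum in $[2,7]$. In the same way, $S_0-aT_0$ fails to be invertible exactly when $|a(1+N^{-2})-3|\le(1+a^2)^{1/2}$. Thus the spectrum of $A_0$ contains $[2,3N^2]$. Divide this interval into $4(N+1)^2$ equal parts. Choose a unit vector $b_0$ whose spectral measure for $A_0$ gives mass $1/(4(N+1)^2)$ to each part.

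Let $\mathcal G$ be the orthogonal sum of countably many copies of the space of Lemma 4.3, with all operators acting on each copy. Let $\mathcal H=L^2([\lambda_0,1];\mathcal G)$, with normalized Lebesgue measure. The model is

$$(\hat Au)(\lambda)=A_0u(\lambda),\qquad(\hat Tu)(\lambda)=\lambda T_0u(\lambda).$$

Let $\hat b$ be the constant function equal to $b_0$ in the first copy.

To answer the method, we maintain an isometry $\iota$ from a subspace of $\mathbf R^n$ into $\mathcal H$, starting with $\iota b=\hat b$. If a query $v$ has a component orthogonal to the domain of $\iota$, map that component to a constant function in an unused copy. Compute $\hat A\iota v$ or $\hat T\iota v$, as requested. If necessary, extend $\iota$ by one dimension so that its range contains this vector, and return the preimage. Finally, extend $\iota$ to the output $x$ in the same way as for a query.

Let $U$ be the final range of $\iota$, and put

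$$U_1=U+\hat TU+\hat T\hat AU,\qquad V=\hat T^{-1/2}U_1,\qquad M_j=\hat T^{1/2}(\hat A+\mu_jI)\hat T^{1/2}.$$

Then $\dim V\le6N+6$, and $M_j$ acts as $\lambda(S_0+\mu_jT_0)$. By induction over the queries, each $u\in U_1$ is a polynomial in $\lambda$ of degree at most $N+1$. Also, the component of $u(0)$ in the first copy is $q(A_0)b_0$ for a real polynomial $q$ of degree at most $N$.

We use three classical bounds for a polynomial $p$ of degree at most $d$ on an interval $\Delta$ [1]:

- The maximum of $|p'|$ is at most $2d^2/|\Delta|$ times the maximum of $|p|$.
- Outside $\Delta$, the ratio $|p|/\max_\Delta|p|$ is at most the modulus of the Chebyshev polynomial of degree $d$ for $\Delta$.
- The maximum of $|p|^2$ is at most $(d+1)^2$ times its mean.

They extend to polynomials with values in a Hilbert space by taking inner products with unit vectors.

LEMMA 4.4. *There is a $\zeta>0$ such that $\|\hat T^{1/2}\hat b-M_jv\|\ge\zeta$ for all $j$ and all $v\in V$. We can take $1/\zeta\le J^{CN}$ in case* (a), *and $1/\zeta\le J^C$ in case* (b).

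*Proof.* The vector in question is $\hat T^{1/2}\rho$, where $\rho=\hat b-(\hat A+\mu_jI)u$ and $u\in U_1$. The first component of $\rho(0)$ is $p(A_0+\mu_jI)b_0$, with $p(0)=1$ and $\deg p\le N+1$.

By the Chebyshev bound, $|p|\ge\gamma$ somewhere on $[2+\mu_j,3N^2+\mu_j]$. By the derivative bound, $|p|\ge\gamma/2$ throughout one of the $4(N+1)^2$ equal parts of this interval. Hence $\|\rho(0)\|\ge\gamma/N$.

The last two bounds, applied on $[\lambda_0,1]$, give $\|\rho(0)\|\le(N+2)\chi\|\rho\|$, where $\chi\le(4J^3)^{N+1}$ in case (a) and $\chi\le C$ in case (b). Since $\hat T\succeq\lambda_0N^{-2}I$, the result follows. □

### 4.3. Choice of the multiplier.

LEMMA 4.5. *For some $j$ there are a Euclidean space $\mathcal D$ of dimension at most $12k(N+1)$, containing $V+M_jV$ isometrically, and a symmetric operator $X$ on $\mathcal D$ with $X|_V=M_j|_V$. The operator $X$ has at most $k-1$ distinct eigenvalues. They lie in $[\frac12,8]$ in case* (a), *and in $[\lambda_0,8]$ in case* (b).

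*Proof.* In case (b), split $[\lambda_0,1]$ into the $O(\log J)$ intervals $\Lambda_s=[2^{-s-1},2^{-s}]$. In case (a), use the single interval $\Lambda_0=[\lambda_0,1]$. Let $V_s$ consist of the restrictions to $\Lambda_s$ of the elements of $V$, and let $P_s$ be the orthogonal projection onto $V_s$. Since the $\Pi_j$ are mutually orthogonal, we can choose $j$ with

$$\sum_s\operatorname{tr}(P_s\Pi_j)\le\frac1J\sum_s\dim V_s.\tag{4.5}$$

We apply Lemma 4.2 to $V_s$ and to $M=2^sM_j$ acting on functions on $\Lambda_s$. This operator has spectrum in $[1,7]$.

*Short intervals are not heavy.* An element of $V_s$ is $\lambda^{-1/2}$ times a polynomial of degree at most $N+1$. Represent (4.4) as multiplication by a variable $a\in[2,7]$. For fixed $a$, the set of $\lambda$ with $2^s\lambda a\in\Delta$ has length at most $2^{-s}|\Delta|$. Bounding the maximum of the squared polynomial by its mean, and integrating over $a$, gives

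$$\|E(\Delta)v\|^2\le\frac{2(N+2)^2|\Delta|}{2^s|\Lambda_s|}\|v\|^2.$$

Hence we can take $L\le C\log J$.

*There are few disjoint heavy intervals.* Call $\Delta$ *wide* if $\|(I-\Pi_j)E(\Delta)\|>\frac15$. Write (4.4) as $\alpha I+\beta K(\theta_j)$, where $\beta\ge1$, and put

$$\Theta_\lambda(\Delta)=\{\phi\in[0,\pi]:2^s\lambda(\alpha+\beta\cos\phi)\in\Delta\}.$$

By (4.3), a wide interval has $|\Theta_\lambda(\Delta)|\ge\gamma/J$ for some $\lambda\in\Lambda_s$.

In case (b), this implies $|\Delta\cap[1,7]|\ge\gamma/J^2$, so at most $CJ^2$ disjoint intervals are wide. In case (a), changing $\lambda$ to 1 changes $|\Theta_\lambda(\Delta)|$ by at most $CJ^{-3/2}$, because $\arccos$ is Hölder continuous with exponent $\frac12$. The sets $\Theta_1(\Delta)$ are disjoint for disjoint $\Delta$, so at most $CJ$ disjoint intervals are wide. In both cases the bound is $CN/J$.

Now take disjoint heavy intervals $\Delta_a$ that are not wide, with unit vectors $v_a\in V_s$ that witness their heaviness. The normalized vectors $w_a=E(\Delta_a)v_a/\|E(\Delta_a)v_a\|$ are orthonormal, and

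$$\|P_s\Pi_jw_a\|\ge\|P_sw_a\|-\tfrac15\ge\tfrac1{\sqrt2}-\tfrac15\ge\tfrac12.$$

Since $\sum_a\|P_s\Pi_jw_a\|^2\le\operatorname{tr}(P_s\Pi_j)$, there are at most $4\operatorname{tr}(P_s\Pi_j)$ such intervals.

Multiply the extensions given by Lemma 4.2 by $2^{-s}$, and take their orthogonal sum. By (4.5), the total number of eigenvalues used is at most $CJ\log^2J$ in case (a), and $CJ^2\log^3J$ in case (b). Both are less than $k$ if $\gamma_1$ is small. Each summand in the dilations has dimension at most $2\dim V$, which gives the bound on $\dim\mathcal D$. □

### 4.4. The problem instance.

Fix $j$, $\mathcal D$, and $X$ from Lemma 4.5, and put $\mu=\mu_j$. Let $\mathcal Z=U_1+\hat T^{-1}U_1$. This space contains $U$, $\hat AU$, and $\hat TU$. Identify it with a subspace of $\mathbf R^n$ by an isometry that extends $\iota^{-1}$.

Define $T$ to be the compression of $\hat T$ on $\mathcal Z$, and $tI$ on $\mathcal Z^\perp$, where $t>0$ is chosen below. Then $T=\hat T$ on $\hat T^{-1}U_1\supset U$, and $T^{-1}=\hat T^{-1}$ on $U_1$.

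Give $\mathbf R^n$ the inner product $\langle u,w\rangle_*=u^{\mathsf T}T^{-1}w$. The map $\hat T^{1/2}:V\to U_1$ is an isometry into this space. Extend it to an isometry $\Gamma$ on $\mathcal D$ that sends the orthogonal complement of $V$ into $\mathcal Z^\perp$. There is room to do so, since $n\ge k^4$.

Let $B=\Gamma X\Gamma^{-1}$ on $\Gamma\mathcal D$, and let $B=I$ on the $*$-orthogonal complement. Define

$$H=T^{-1}B,\qquad A=H-\mu I.$$

Since $B$ is $*$-self-adjoint with positive eigenvalues, $H$ is symmetric positive definite. The matrix $TH=B$ has at most $k$ distinct eigenvalues.

For $u\in U$, both $v=\hat T^{-1/2}u$ and $M_jv$ lie in $V$. Hence $Bu=\hat T(\hat A+\mu I)u\in U_1$, and so $Au=\hat Au$. Thus $A$ and $T$ reproduce all our answers, and the method returns the same $x$ on this instance.

It remains to make $\mu$ the multiplier. Put $r=12k/\lambda_0$ and $c=\hat T^{1/2}\hat b\in V$. Write $X^{-1}c=y_1+y_2$, with $y_1\in V$ and $y_2\perp V$. Neither vector depends on $t$. Since $H^{-1}b=\Gamma X^{-1}c$, we have

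$$\|H^{-1}b\|^2=\|\hat T^{1/2}y_1\|^2+t\|y_2\|^2.\tag{4.6}$$

Here $\|y_1\|^2+\|y_2\|^2\le12/\lambda_0^2$, so the first term is at most $36/\lambda_0^2$. By Lemma 4.4,

$$8\|y_2\|\ge\|Xy_2\|=\|c-M_jy_1\|\ge\zeta.$$

Hence (4.6) equals $r^2$ for some $t\in[9,64r^2/\zeta^2]$. For this $t$, Lemma 2.1 shows that $x^*=H^{-1}b$ is the solution and that $\mu^*=\mu$.

The eigenvalues of $T$ lie in $[\lambda_0N^{-2},t]$, and $\operatorname{cond}(H)\le\operatorname{cond}(T)\operatorname{cond}(TH)$. The stated bounds on the condition numbers now follow from Lemmas 4.4 and 4.5.

Finally, since $x\in U$ and $\hat A\succeq\frac23I$,

$$f(x)\ge\tfrac23\|x\|^2-2\|x\|\ge-\tfrac32.$$

On the other hand, $\mu\ge\pi/(4k)$ and $r\ge12k$, so

$$f(x^*)=-b^{\mathsf T}H^{-1}b-\mu r^2<-100k.$$

This proves Theorem 4.1. □

## 5. Comparison of the bounds.

Table 5.1 collects the results. In every row, PCG with the exact multiplier finds the exact solution in at most $k$ iterations, using a random start when $b=0$. The upper bounds count the products with each matrix.

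TABLE 5.1
*Worst-case number of products for a preconditioner of grade $k$, with $k$ large and $n\ge k^4$.*

| Problem | Goal | Methods | Lower bound | Upper bound |
|---|---|---|---|---|
| Nondegenerate | Exact solution | Randomized | $k(k-10)/8$ | $k(k+1)/2$ |
| $b=0$, no bound on the gap | $\mathbf E\cos^2\angle(x,x^*)>2k\operatorname{cond}(T)/n$, when this is below 1 | Randomized | $k(k-10)/8$ | $(k+1)(k+2)/2$ |
| Nondegenerate, $\operatorname{cond}(TH)\le16$ | Fraction $1/k$ of the optimal decrease | Deterministic | $\gamma k^2/\log^4k$ | $k(k+1)/2$ |
| Nondegenerate, polynomial conditioning | Fraction $1/k$ of the optimal decrease | Deterministic | $\gamma k^{3/2}/\log^{9/2}k$ | $k(k+1)/2$ |

The lower bounds put no limit on storage. Thus keeping the subspaces that an inner–outer iteration discards cannot restore the termination property of PCG. The third row also shows that a bound on $\operatorname{cond}(TH)$ alone does not bound the work of a deterministic method for (1.1), although it does bound the work needed to reduce the energy error in $Hx=b$ by a given factor.

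The results assume exact arithmetic and a fixed preconditioner. They do not cover preconditioners that are rebuilt from the entries of $A$ for each multiplier estimate, such as the Jacobi and SSOR preconditioners in [8]. For polynomially conditioned problems at low accuracy, we have shown only that the deterministic exponent lies between $3/2$ and $2$. We do not know whether randomization removes the gap in that setting.
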